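\documentclass[twoside,twocolumn]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Class Weighting and CART Trees:\\ A Short Proof of the Common Precision--Recall Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Class weighting is a standard response to imbalanced data, and it changes both the splits and the leaf scores of a decision tree. Sakho, Malherbe and Scornet showed that, for a linear univariate regression function, weighted and unweighted infinite-sample CART trees nevertheless operate on one explicit precision--recall curve. In this work, we give a short, self-contained proof of their theorem, for every depth, weighting and threshold. A sign argument identifies the region predicted positive, with no need to compute the weighted regression function or any leaf score. Expanding one square then gives the curve, with no equation to solve. We also recover their generalization to increasing regression functions, and the same argument covers forests and a family of feature-dependent weights.
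\end{abstract}

\section{INTRODUCTION}

A CART tree \citep{breiman1984} partitions the input space and scores each leaf by its proportion of positive labels. When positives are rare, they are often given a larger weight during training. The effect of this choice is commonly assessed in the precision--recall (PR) space.

\citet{sakho2026} study this effect for trees of fixed depth trained on an infinite sample. Their main result (Theorem~5.3 in their paper) concerns a uniform input and a linear regression function. It states that weighting can move the operating points of a tree only along a fixed, explicit curve. Their Theorem~6.3 extends this statement to increasing regression functions. Our purpose is to obtain these results with less computation.

This paper contains the following:
\begin{itemize}
\item We prove the main theorem in two short steps (Lemma~\ref{lem:region} and Theorem~\ref{th:linear}). The whole proof is Appendix~\ref{app:main}, and it relies on no earlier result.
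\item From the first step, we deduce the generalization to increasing regression functions (Theorem~\ref{th:increasing}).
\item We show that the argument also applies to averages of trees and to some weights that vary with the input (Proposition~\ref{prop:forest}).
\end{itemize}

\section{RELATED WORK}

The only earlier proofs of the theorem that we know of are the two in \citet{sakho2026}. The first (their Theorem~B.5 and Appendix~G.2) tabulates precision and recall over all ranges of thresholds, then solves a quadratic equation for the split value. The second (their Appendix~G.3) is shorter. It treats increasing regression functions by inverting a primitive, which in the linear case leads to the same quadratic equation. Both start from the fact that the tree predicts $1$ exactly to the right of some split, wherever the splits lie, and we owe this reduction to them. They state the fact without a separate argument. For weighted trees, it can be justified from their formula for the weighted regression function (their Lemmas~3.2 and~C.1).

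That formula has a longer history. \citet{elkan2001} derives the effect of a change of base rate on conditional probabilities, and relates reweighting to misclassification costs and thresholds. \citet{mayala2024} use it to debias undersampled forests. On the empirical side, \citet{maloof2003} observes that resampling, changing costs and moving the threshold produce classifiers on the same ROC curve.

Regarding performance curves, \citet{ferri2002} view a tree as a family of classifiers obtained by ordering its leaves. \citet{clemencon2009} and \citet{hughes2018} express the population PR curve of a score through class-conditional quantiles. The curve of Theorem~\ref{th:increasing} is their expression with the input itself as the score.

Finally, the tools of our first step are classical. Writing a threshold rule as the sign of an expected gain is the usual cost-sensitive decision rule \citep{elkan2001}. The principle that a single change of sign survives ordered averaging underlies the theory of monotone likelihood ratios \citep{karlin1956}; see \citet{dumbgen2022} for formulations in terms of intervals. Our contribution is the resulting short derivation.

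\section{WEIGHTED TREES}

\subsection{Framework}

Let $X$ have density $f_X$ on $[a,b]$, and let $Y\in\{0,1\}$. We write $\mu(x)=\PP(Y=1\mid X=x)$ and $p=\PP(Y=1)\in(0,1)$.

\begin{definition}[\citealp{mayala2024,sakho2026}]
\label{def:weight}
The weighted pair $(X^\star,Y^\star)$ has class prior $\PP(Y^\star=1)=p^\star$ and the same class-conditional distributions as $(X,Y)$. Equivalently, for every Borel set $A$ and $y\in\{0,1\}$,
\begin{equation}
\label{eq:weight}
\PP(X^\star\in A,Y^\star=y)=w_y\,\PP(X\in A,Y=y),
\end{equation}
with $w_1=p^\star/p$ and $w_0=(1-p^\star)/(1-p)$.
\end{definition}

We allow any $p^\star\in[0,1]$. The unweighted strategy is the case $p^\star=p$, so it needs no separate treatment.

\begin{definition}
\label{def:tree}
A \emph{population tree} is a partition of $[a,b]$ into finitely many intervals, called leaves, each closed on the left and of positive probability under $X^\star$. The score of a leaf $A$ is $\EE[Y^\star\mid X^\star\in A]$. At threshold $t\in[0,1]$, the leaf is \emph{accepted} if its score is at least $t$. The tree predicts $1$ on the union $S_t$ of the accepted leaves, and $0$ elsewhere.
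\end{definition}

This is the infinite-sample decision rule of \citet[Section~5.2 and Appendix~F.3]{sakho2026}. Their trees $\hat m_k$ and $\hat m_k^\star$ are the population trees whose partitions are selected by CART at depth $k$, without and with weighting. We place no restriction on how the partition is selected.

Whatever the training weights, precision $P$ and recall $R$ are measured on the original pair:
\begin{align}
P&=\PP(Y=1\mid X\in S_t),\\
R&=\PP(X\in S_t\mid Y=1).
\end{align}
Precision is undefined when $S_t$ is empty. Our results cover all other thresholds.

\subsection{The Positive Region}

\begin{lemma}
\label{lem:region}
Suppose that $\mu$ is nondecreasing. For every population tree and every threshold $t$, either $S_t$ is empty or $S_t=[s,b]$ for some $s\in[a,b)$.
\end{lemma}

Appendix~\ref{app:region} gives the proof. A leaf is accepted exactly when the function
\begin{equation}
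\label{eq:h}
h=(1-t)\,w_1\,\mu-t\,w_0\,(1-\mu)
\end{equation}
has nonnegative mean on it under the \emph{original} distribution. Since $h$ is nondecreasing, one accepted leaf forces the acceptance of all leaves to its right. This is the only place where the weights appear, and only their nonnegativity is used.

\section{LINEAR SETTING}

We now turn to the main theorem.

\begin{assumption}
\label{ass:linear}
The input $X$ is uniform on $[0,1]$, and $\mu(x)=\alpha x+\beta$, where $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. In particular, $p=\alpha/2+\beta$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~5.3]{sakho2026}}]
\label{th:linear}
Under Assumption~\ref{ass:linear}, every population tree, weighted or not, satisfies
\begin{equation}
\label{eq:linear}
P=\frac{\alpha+\beta+\sqrt{\beta^2+2\alpha p\,(1-R)}}{2}
\end{equation}
at every threshold with $S_t\neq\emptyset$. In particular, this holds for $\hat m_k$ and $\hat m_k^\star$, for all $k$ and $p^\star$.
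\end{theorem}

Appendix~\ref{app:linear} gives the proof. The idea is that $\alpha+\beta$ is $\mu(1)$ and the square root is $\mu(s)$. Thus, \eqref{eq:linear} says that the mean of a linear function on $[s,1]$ is the average of its two end values.

\citet{sakho2026} write the right-hand side as
\[
\frac{\alpha}{2}+\beta+\frac{\alpha}{2}\cdot\frac{-\beta+\sqrt{\beta^2+2\alpha p\,(1-R)}}{\alpha}.
\]
Cancelling $\alpha$ gives \eqref{eq:linear}, which remains valid at $\alpha=0$.

The earlier proofs are also elementary, and the gain lies in the steps that are removed. To reach \eqref{eq:linear} by the shorter of the two, one derives the weighted regression function from Bayes' formula, checks that it is increasing, and deduces that the leaf scores are ordered. One then solves a quadratic equation for $s$, selects a root and substitutes it into the precision. Here, the sign of \eqref{eq:h} replaces the first group of steps, and the expansion of $(\alpha s+\beta)^2$ replaces the second.

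\section{PR CURVES: EXTENSIONS}

Lemma~\ref{lem:region} uses neither linearity nor uniformity, so it also yields the general form of the theorem.

\begin{assumption}
\label{ass:increasing}
The function $\mu$ is nondecreasing on $[a,b]$, and $F_Y(x)=\int_a^x\mu(u)f_X(u)\dd u$ is one-to-one on $[a,b]$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~6.3]{sakho2026}}]
\label{th:increasing}
Under Assumption~\ref{ass:increasing}, every population tree, weighted or not, satisfies
\begin{equation}
\label{eq:increasing}
P=\frac{pR}{\PP\big(X\ge F_Y^{-1}[F_Y(b)-pR]\big)}
\end{equation}
at every threshold with $S_t\neq\emptyset$.
\end{theorem}

Appendix~\ref{app:increasing} gives the proof. Once Lemma~\ref{lem:region} is available, what remains is the substitution made by \citet{sakho2026}, and we claim no improvement on that part. Adding a constant to $F_Y$ leaves \eqref{eq:increasing} unchanged, so any primitive may be used.

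Next, we let the weights depend on the input. The law of $(X^\star,Y^\star)$ now has density $w_y(x)$ with respect to that of $(X,Y)$. We call the weights \emph{monotone} if $w_0>0$ and $w_1/w_0$ is nonnegative and nondecreasing. A \emph{forest} is a finite collection of population trees, each with its own partition and its own weights. Its score is the average of their scores, and $S_t$ is the set where this average is at least $t$.

\begin{proposition}
\label{prop:forest}
Lemma~\ref{lem:region} and Theorems~\ref{th:linear} and~\ref{th:increasing} hold for every forest whose trees have monotone weights.
\end{proposition}

Appendix~\ref{app:forest} gives the proof. For instance, averaging weighted and unweighted trees of different depths can add operating points, but all of them stay on the same curve.

\section{NUMERICAL ILLUSTRATION}

We give an example that can be checked by hand. Take $\alpha=0.2$ and $\beta=0.05$, as in the experiments of \citet{sakho2026}. Then $p=0.15$, and \eqref{eq:linear} becomes
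\[
P=\frac{5+\sqrt{25-24R}}{40}.
\]
Table~\ref{tab:stumps} describes two CART trees of depth one, at thresholds that accept only the right leaf. The split values come from Section~5.1 of \citet{sakho2026}, which we use only for this example, and $p^\star$ is chosen to make the split rational. The square root equals $3$ in the first row and $19/7$ in the second, so both points lie on the curve. The points themselves differ: the theorem does not assert that the two trees have the same operating points or the same PR AUC.

\begin{table}[h]
\centering
\caption{Exact operating points of two stumps.}
\label{tab:stumps}
\begin{tabular}{lcccc}
\toprule
 & $p^\star$ & $s$ & $R$ & $P$\\
\midrule
Unweighted & $0.15$ & $1/2$ & $2/3$ & $1/5$\\
Weighted & $0.507$ & $3/7$ & $36/49$ & $27/140$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

The theorem of \citet{sakho2026} follows from two observations. First, the expected gain from predicting $1$ is nondecreasing in the input for any class weights, so the positive region is an interval $[s,1]$. Second, in the linear setting, precision is affine in $\mu(s)$, while $\mu(s)^2$ is affine in recall. The first observation also handles increasing regression functions, monotone weights and forests. It requires a univariate monotone $\mu$, and so it does not apply to the peaked regression functions for which those authors report gains from weighting.

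\subsection*{AI use statement}

The proofs and the text of this paper were produced by an AI system.

\onecolumn
\appendix

\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Proof of the Main Theorem}
\label{app:main}

\subsection{The positive region}
\label{app:region}

\begin{proof}[Proof of Lemma~\ref{lem:region}]
By Definition~\ref{def:tree} and \eqref{eq:weight}, a leaf $A$ is accepted if and only if
\begin{equation}
\label{eq:accept}
0\le\EE\big[(Y^\star-t)\ind{X^\star\in A}\big]
=\EE\big[w_Y(Y-t)\ind{X\in A}\big]
=\EE\big[h(X)\ind{X\in A}\big],
\end{equation}
where $h=(1-t)w_1\mu-tw_0(1-\mu)$ is nondecreasing because $\mu$ is.

If $S_t\neq\emptyset$, let $A$ be the leftmost accepted leaf and $s$ its left endpoint. By \eqref{eq:weight}, $\PP(X\in A)>0$, so $s<b$ and \eqref{eq:accept} forces $h\ge0$ at some point of $A$. Hence $h\ge0$ throughout every leaf to the right of $A$, and all these leaves satisfy \eqref{eq:accept}. Thus, $S_t=[s,b]$.
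\end{proof}

\subsection{Linear regression function}
\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
By Lemma~\ref{lem:region}, $S_t=[s,1]$ with $s<1$. The missed positives have probability $p(1-R)=\int_0^s\mu(x)\dd x=\frac{\alpha}{2}s^2+\beta s$. Therefore,
\[
\mu(s)^2=(\alpha s+\beta)^2=\beta^2+2\alpha\Big(\frac{\alpha}{2}s^2+\beta s\Big)=\beta^2+2\alpha p\,(1-R).
\]
The precision is the mean of the linear function $\mu$ on $[s,1]$. Since $\mu(s)\ge0$,
\[
P=\frac{\mu(1)+\mu(s)}{2}=\frac{\alpha+\beta+\sqrt{\beta^2+2\alpha p\,(1-R)}}{2}.\qedhere
\]
\end{proof}

\section{Proofs of the Extensions}

\subsection{Increasing regression function}
\label{app:increasing}

\begin{proof}[Proof of Theorem~\ref{th:increasing}]
By Lemma~\ref{lem:region}, $S_t=[s,b]$, so $pR=\PP(Y=1,X\ge s)=F_Y(b)-F_Y(s)$. Hence $s=F_Y^{-1}[F_Y(b)-pR]$, and inserting this value into $P=pR/\PP(X\ge s)$ gives \eqref{eq:increasing}.
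\end{proof}

\subsection{Monotone weights and forests}
\label{app:forest}

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
For a single tree, \eqref{eq:accept} holds with $w_Y(X)$ in place of $w_Y$ and
\[
h=w_0\cdot\Big[(1-t)\frac{w_1}{w_0}\,\mu-t(1-\mu)\Big].
\]
The bracket is nondecreasing and $w_0>0$. So if $h\ge0$ at some point, then $h\ge0$ everywhere to its right. This is the only property of $h$ used in Appendix~\ref{app:region}, and each leaf still has positive probability under $X$. Lemma~\ref{lem:region} therefore holds for the tree.

Taking $t$ equal to the score at a point $x$ shows that the score is at least as large to the right of $x$. Each tree score is thus nondecreasing, and so is their average. This average is constant on the intervals of the common refinement of the partitions, which are closed on the left and have positive length. Hence a nonempty $S_t$ of the forest equals $[s,b]$ with $s<b$. Under Assumption~\ref{ass:linear} or~\ref{ass:increasing}, this interval has positive probability, and Appendices~\ref{app:linear} and~\ref{app:increasing} use nothing else about the classifier.
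\end{proof}

\end{document}
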